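# How often does the MSE-optimal adjustment set change?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear Gaussian causal model, the adjustment set that minimizes the mean squared error (MSE) of least squares depends on the sample size $n$. We study this set as a function of $n$. With $d$ covariates it changes at most $2^{d+1}-2$ times, and there are models in which each of the $2^d$ sets is optimal in turn. Our main results concern $d$ independent confounders whose coefficients are drawn from a density. Under mild conditions, the asymptotically optimal set takes over only at $n=e^{2hd+o(d)}$, for an explicit $h>0$. For standard normal coefficients this is $4^{d+o(d)}$. At smaller exponential sample sizes, the optimal set changes $\{1/\pi+o(1)\}\log(N'/N)$ times between $n=N$ and $n=N'\gg N$. The constant $1/\pi$ does not depend on the density. Each change affects a positive fraction of the covariates, and the probability of identifying the optimal set from the $n$ observations tends to zero for every method.

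## 1 Introduction

Estimating a causal effect by regression requires a choice of covariates. When the causal graph is known, this choice has a standard answer. Among the valid adjustment sets there is one, denoted by $O$, that has the smallest asymptotic variance and can be read from the graph (Henckel et al., 2022; Rotnitzky and Smucler, 2020).

In finite samples, an invalid set can do better. Rutsch et al. (2025) call the best set at sample size $n$ the *MSE-optimal adjustment set* $O_n$. They give a criterion for comparing two sets and graphical rules for discarding candidates. Their examples with four covariates show $O_n$ changing with $n$, and another example shows that $O_n$ need not converge to $O$ when two biases cancel exactly. Trading bias against variance for one target also underlies focused model selection (Claeskens and Hjort, 2003; Hjort, 2026), and offsetting biases are discussed by Steiner and Kim (2016). To our knowledge, the sequence $(O_n)$ has not been studied beyond such examples.

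In this paper, we ask how often $O_n$ changes and when it stops changing. We first determine the worst case up to a factor of two. We then consider many independent confounders with random coefficients. Exact cancellation has probability zero, but among the $2^d$ sets there are many whose biases nearly cancel. These beat $O$ until $n$ is exponentially large. Each is replaced once its remaining bias begins to matter, and the replacements follow a universal law: on average, there is one for every increase of $n$ by a factor $e^\pi\approx23$.

Related questions have been asked about the number of pieces of the lasso path (Mairal and Yu, 2012) and the number of Pareto-optimal solutions of a random knapsack problem (Beier and Vöcking, 2004). Uhler et al. (2013) show that near-cancellations are common in causal models. The closest mathematical work concerns Poisson limits for random number partitioning (Mertens, 2000; Borgs et al., 2001, 2009) and other disordered systems (Bovier and Kurkova, 2006). From it we take the use of factorial moments, their Fourier representation, and the treatment of linearly dependent configurations. Our problem requires a joint limit for bias and variance in a large-deviation region, with a centring that depends on the coefficients. It also requires error bounds strong enough to follow the optimum over exponentially many sample sizes.

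## 2 Preliminaries

### 2.1 MSE-optimal adjustment sets

Consider a linear Gaussian causal model on a directed acyclic graph with treatment $A$, outcome $Y$ and $d$ pre-treatment covariates. Let $\hat\tau_K$ be the coefficient of $A$ in the least squares regression of $Y$ on an intercept, $A$ and a covariate set $K$. As an estimator of the causal effect $\tau$, it has mean squared error

$$
\mathrm{MSE}_n(K)=B_K^2+\frac{V_K}{n-|K|-3}\qquad(n>|K|+3). \tag{1}
$$

Here the bias $B_K$ does not depend on $n$, and $V_K=\mathrm{var}(Y\mid A,K)/\mathrm{var}(A\mid K)>0$ (Rutsch et al., 2025, proof of Theorem 1). We put $\mathrm{MSE}_n(K)=\infty$ for $n\le|K|+3$. For $n\ge4$, let $O_n$ minimize $\mathrm{MSE}_n$, with ties broken by a fixed ordering of the sets.

**Definition 1 (Switches and settling time).** There is a *switch* at $n$ if $O_n\ne O_{n+1}$. We write $J(N,N')$ for the number of switches at integers in $[N,N')$. The *settling time* $n^*$ is the smallest $n$ such that $O_m=O$ for all $m\ge n$.

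### 2.2 Models with independent confounders

Our main results concern the model

$$
A=d^{-1/2}\sum_{i=1}^d a_iW_i+\epsilon_A,\qquad Y=\tau A+d^{-1/2}\sum_{i=1}^d b_iW_i+\epsilon_Y, \tag{2}
$$

where $W_1,\dots,W_d,\epsilon_A,\epsilon_Y$ are independent and standard normal. Here $O=\{W_1,\dots,W_d\}$. Other noise variances can be absorbed by rescaling, which does not change $O_n$.

We index an adjustment set by the set $S\subseteq\{1,\dots,d\}$ of covariates that it *omits*, and write $S_n$ for the set omitted by $O_n$. Put

$$
\alpha(S)=1+\frac1d\sum_{i\in S}a_i^2,\qquad \beta(S)=1+\frac1d\sum_{i\in S}b_i^2,\qquad \gamma(S)=\frac1d\sum_{i\in S}a_ib_i.
$$

These are the conditional variances and covariance of $A$ and $Y-\tau A$ given $K$. Hence $B_K=\gamma/\alpha$ and $V_K=\beta/\alpha-\gamma^2/\alpha^2$. By (1), uniformly in $S$ and $n\ge2d+8$,

$$
n\,\mathrm{MSE}_n(K)=R_n(S)\{1+O(d/n)\},\qquad R_n(S)=\frac{n\gamma(S)^2}{\alpha(S)^2}+\frac{\beta(S)}{\alpha(S)}. \tag{3}
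$$

The set $O$ corresponds to $S=\emptyset$, and $R_n(\emptyset)=1$.

**Assumption 1 (Random coefficients).** The pairs $(a_i,b_i)$ are independent copies of a pair $(a,b)$ with a fixed density $f$, such that

1. $E(a^6+b^6)<\infty$;
2. $\int|f(z+u)-f(z)|\,dz\le C|u|$ for some $C$ and all $u\in\mathbb R^2$;
3. the events $\{|b|<|a|,\ ab>0\}$ and $\{|b|<|a|,\ ab<0\}$ both have positive probability.

Every nondegenerate bivariate normal distribution satisfies Assumption 1, whatever its mean. So does the uniform distribution on a rectangle with the origin in its interior. The coefficients are drawn once, and (1) is computed given their values. Almost surely, $\gamma(S)\neq0$ for all $S\ne\emptyset$, so $n^*<\infty$.

## 3 Following the MSE-optimal adjustment set

### 3.1 The worst case

**Theorem 1 (Worst-case number of switches).** In any linear Gaussian causal model with $d$ pre-treatment covariates, there are at most $2^{d+1}-2$ switches. For every $d$, there is a model of the form (2) in which each of the $2^d$ adjustment sets is uniquely optimal at some sample size, so that there are at least $2^d-1$ switches.

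The proof is in Appendix 1. Its construction uses carefully chosen coefficients. In the rest of this section, we work under (2) and Assumption 1, and limits are taken as $d\to\infty$. The proofs are in Appendices 2–4.

### 3.2 The settling time

For $v>0$, define

$$
\Phi(v,\lambda,\mu)=\lambda(v-1)+E\log\left[1+e^{\lambda(va^2-b^2)+\mu ab}\right],\qquad H(v)=\inf_{\lambda\ge0,\ \mu\in\mathbb R}\Phi(v,\lambda,\mu),
$$

and let $h=H(1)$. Intuitively, about $e^{dH(v)}$ sets have small bias and asymptotic variance at most $v$.

**Lemma 1 (Properties of $H$).** We have $0<h\le\log2$, with $h=\log 2$ if and only if $E(ab)=0$ and $E(a^2)\ge E(b^2)$. There is $v(0)\in(0,1)$ such that $H(v)>0$ exactly when $v>v(0)$. For $s\in(0,h)$, the equation $H(v)=s$ has a unique solution $v(s)<1$. The function $v(s)$ is continuous and strictly increasing on $[0,h)$. For $s\in(0,h)$, the infimum defining $H\{v(s)\}$ is attained at a unique point $(\lambda(s),\mu(s))$, which is continuous in $s$ and has $\lambda(s)>0$.

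**Theorem 2 (Settling time and gain over $O$).** The following limits hold in probability.

(i) $d^{-1}\log n^*\to2h$.

(ii) If $n/d\to\infty$ and $(\log n)/(2d)\to s\in[0,h)$, then $\mathrm{MSE}_n(O_n)/\mathrm{MSE}_n(O)\to v(s)$.

The factor 2 has a simple explanation. The smallest bias among $e^{dH(v)}$ sets is about $e^{-dH(v)}$, and its square is negligible compared with $1/n$ until $n$ is about $e^{2dH(v)}$.

### 3.3 The switching law

Fix $0<s_1<s_2<h$ and let $\mathcal N=[e^{2s_1d},e^{2s_2d}]$. Let $\Pi$ be a Poisson process on $\mathbb R^2$ with intensity $e^x\,dx\,dy$. We write $J_\infty(M)$ for the number of times that the point of $\Pi$ minimizing $x+ty^2$ changes as $t$ increases from $1$ to $M$.

**Theorem 3 (Switching law).**

(i) For every sequence $N\in\mathcal N$ and fixed $M>1$, the count $J(N,MN)$ converges in distribution to $J_\infty(M)$, and $E\{J_\infty(M)\}=\pi^{-1}\log M$.

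(ii) If $N,N'\in\mathcal N$ and $N'/N\to\infty$, then

$$
\frac{J(N,N')}{\log(N'/N)}\to\frac1\pi\quad\text{in probability.}
$$

In the limit, $x$ is a rescaled variance, $y$ a rescaled bias, and $t=n/N$. The density $f$ determines the rescaling and the length of the range $\mathcal N$, but does not affect the law of the switches.

### 3.4 Instability

One might expect a switch to add or remove a few covariates. In fact, consecutive optimal sets are as far apart as independently drawn random sets. Put $s(n)=(\log n)/(2d)$ and

$$
p_s=\mathrm{expit}\left[\lambda(s)\{v(s)a^2-b^2\}+\mu(s)ab\right],\qquad \mathrm{expit}(z)=\frac{e^z}{1+e^z}.
$$

**Theorem 4 (Instability).**

(i) Uniformly over integers $n\in\mathcal N$, we have $|O_n|/d=E(1-p_{s(n)})+o_p(1)$. Uniformly over all switches $n\in\mathcal N$,

$$
|O_n\,\triangle\,O_{n+1}|/d=2E\{p_{s(n)}(1-p_{s(n)})\}+o_p(1).
$$

(ii) For every sequence $n\in\mathcal N$, the bias of $O_n$ is $O_p\{(nd)^{-1/2}\}$. Every set $\hat O$ computed from $n$ observations satisfies $\mathrm{pr}(\hat O=O_n)\to0$, even if $f$, $\tau$ and $a_1,\dots,a_d$ are known. The probability is over both the coefficients and the data.

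## 4 Examples

Let $a$ and $b$ be independent and standard normal. Then $h=\log2$, so $n^*=4^{d+o_p(d)}$. By symmetry and the proof of Lemma 1, $v(0)$ solves

$$
1-v=E(va^2-b^2)_+=\frac2\pi\left\{\sqrt v-(1-v)\arctan\sqrt v\right\},
$$

which gives $v(0)\approx0.64$. Thus, at polynomial sample sizes $n\gg d$, the mean squared error of $O_n$ is asymptotically about 36% below that of $O$. The ratio $v(s)$ increases to one as $s\uparrow h$. Between $n=2^d$ and $n=3^d$ there are about $d\log(3/2)/\pi\approx0.13d$ switches.

Now let $a$ and $b$ be independent centred normal variables with variances $\sigma_a^2>\sigma_b^2$. Again $h=\log2$. The gradient of $\Phi$ at $\lambda=\mu=0$ shows that $H(v)=\log2$ exactly when $v\ge(2+\sigma_b^2)/(2+\sigma_a^2)$. This value is therefore the limit of $v(s)$ as $s\uparrow h$, and it is less than one. For $\sigma_a=2$ and $\sigma_b=1$ it equals $1/2$. With probability tending to one, $O$ then has more than twice the optimal mean squared error at $n=\lfloor3.9^d\rfloor$, and is exactly optimal for all $n\ge4.1^d$.

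## 5 Discussion

With many confounders, the convergence of $O_n$ to $O$ can be exponentially slow. Until it occurs, the advantage of $O_n$ rests on cancellations that are too precise to be located from the available data. This matters when $O_n$ serves as a benchmark for selection methods. It does not prevent such methods from reducing the mean squared error in particular models, as in the experiments of Rutsch et al. (2025).

Theorems 2–4 are asymptotic in $d$ and assume independent covariates. We have not proved the switching law for subexponential $n$, or within a factor $e^{o(d)}$ of the settling time. It would be interesting to know whether the constant $1/\pi$ persists for dependent covariates.

## Appendix 1

### Alternation between two sets

**Lemma 2 (No repeated alternation).** The sequence $(O_n)$ has no subsequence $K,K',K,K'$ with $K\neq K'$. Consequently, on a range of sample sizes where it takes $u$ different values, it changes at most $2u-2$ times.

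*Proof.* Label two sets so that $k=|K|\le l=|K'|$, and put $m=n-3$. For $m>l$, the difference $\mathrm{MSE}_n(K')-\mathrm{MSE}_n(K)$ has the sign of

$$
P(m)=(B_{K'}^2-B_K^2)(m-k)(m-l)+V_{K'}(m-k)-V_K(m-l).
$$

Suppose that the two sets alternate, in either order, at $m_1<m_2<m_3<m_4$. An optimal set has finite mean squared error, so $m_2>l$. If $m_1\le l$, then $K$ is optimal at $m_1$ and $k<l$. In that case $P(l)>0$, and we replace $m_1$ by $l$. Since ties always favour the same set, the three successive differences of $P(m_1),\dots,P(m_4)$ are nonzero and alternate in sign. This is impossible for a polynomial of degree at most two.

A sequence on $u$ symbols with no equal neighbours and no alternating subsequence of length four has length at most $2u-1$ (Davenport and Schinzel, 1965). This gives the second claim. ∎

### Proof of Theorem 1 (Worst-case number of switches)

The upper bound follows from Lemma 2. For the construction, let $\ell$ be a large multiple of $(2^d)!$ and put

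$$
\varepsilon^2=\frac1{2\ell+1},\qquad a_i=(2^{i-1}d)^{1/2},\qquad b_i=\varepsilon a_i.
$$

The sets $S$ correspond bijectively to the integers $j=\sum_{i\in S}2^{i-1}\in\{0,\dots,2^d-1\}$. With $u=j/(j+1)$, the bias is $\varepsilon u$ and the asymptotic variance is $(1-u)(1+\varepsilon^2u)\le1$. For $m=n-d-3>1$, the mean squared error therefore lies in $[g(u)-d/m^2,\ g(u)]$, where

$$
g(u)=\varepsilon^2u^2+\frac{(1-u)(1+\varepsilon^2u)}m=\varepsilon^2\left(1-\frac1m\right)\left(u-\frac{\ell}{m-1}\right)^2+\text{constant}.
$$

Given $j\ge1$, choose the integer $m=1+\ell(j+1)/j$, so that $g$ is minimized at $j/(j+1)$. Distinct values of $u$ differ by at least $4^{-d}$. Every other set thus has a mean squared error larger by at least $16^{-d}/(4\ell+2)-d/\ell^2$, which is positive for large $\ell$. The set with $j=0$ is the only unbiased one, so it is uniquely optimal for large $n$. ∎

## Appendix 2

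### Proof of Lemma 1 (Properties of $H$)

Write $\theta=(\lambda,\mu)\in[0,\infty)\times\mathbb R$ and $q=\lambda(va^2-b^2)+\mu ab$. Then

$$
\Phi(v,\theta)=r(v,\theta)+E\log(1+e^{-|q|}),\qquad r(v,\theta)=\lambda(v-1)+E(q_+).
$$

The function $r$ is positively homogeneous in $\theta$, and $r_*(v)=\min_{|\theta|=1}r(v,\theta)$ is continuous and nondecreasing. Since $(a,b)$ has a density, $q\ne0$ almost surely when $\theta\ne0$. In particular, $\Phi(v,\cdot)$ is strictly convex.

If $r_*(v)\le0$, letting $\theta\to\infty$ along a minimizing direction gives $H(v)\le0$. If $r_*(v)>0$, then $\Phi(v,\theta)>|\theta|r_*(v)$. In this case there is a unique minimizer and $H(v)>0$, and both are continuous in $v$.

Part 3 of Assumption 1 gives $r_*(1)>0$, while $r_*(v)\le v-1+vE(a^2)<0$ for small $v$. Hence $\{H>0\}=(v(0),\infty)$ for some $v(0)\in(0,1)$. As an infimum of continuous nondecreasing functions, $H$ is upper semicontinuous and nondecreasing. It follows that $H(v)\to0$ as $v\downarrow v(0)$.

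The value $\Phi(v,0,\mu)$ does not depend on $v$, so it is at least $h$. If $0<H(v)<h$, the minimizer must therefore have $\lambda>0$. Evaluating $\Phi(v',\cdot)$ at this minimizer gives $H(v')<H(v)$ for all $v'<v$. This proves the claims about $v(s)$, $\lambda(s)$ and $\mu(s)$.

Finally, $h\le\Phi(1,0,0)=\log2$. Equality holds exactly when the origin is the minimizer. The gradient there is $\tfrac12(E(a^2-b^2),E(ab))$, which gives the stated condition. ∎

### Switches of the limiting process

**Lemma 3 (Mean number of switches).** $E\{J_\infty(M)\}=\pi^{-1}\log M$.

*Proof.* The region $\{x+ty^2<z\}$ has finite mass $e^z(\pi/t)^{1/2}$, so a minimizing point exists. Almost surely, the lines $t\mapsto x+ty^2$ have distinct slopes and no three are concurrent. A switch at $t$ thus corresponds to an unordered pair of points with $x+ty^2=x'+ty'^2=z$ and no point in the region above.

We apply the Mecke formula for sums over pairs (Last and Penrose, 2017, Ch. 4) and change variables from $(x,x')$ to $(t,z)$. The Jacobian is $|y^2-y'^2|$, so

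$$
E\{J_\infty(M)\}=\frac12\int_1^M\left[\int_{\mathbb R}e^{2z}\exp\{-e^z(\pi/t)^{1/2}\}\,dz\right]\left[\iint|y^2-y'^2|e^{-t(y^2+y'^2)}\,dy\,dy'\right]dt.
$$

The first bracket equals $t/\pi$. In polar coordinates, the second equals $(2t^2)^{-1}\int_0^{2\pi}|\cos2\vartheta|\,d\vartheta=2/t^2$. The expectation is therefore $\int_1^M dt/(\pi t)$. ∎

## Appendix 3

This appendix proves the Poisson limit. It combines two standard devices: a small random perturbation of the coefficients, and exponential tilting.

### Perturbing the coefficients

Put $\delta=\exp\{-(\log d)^2\}$ and $T=\exp\{(\log d)^3\}$. Let $(a_i,b_i^\circ)_{i\ge1}$ be independent draws from $f$, and set

$$
b_i=b_i^\circ+\delta G_i,
$$

with independent standard normal $G_i$. By part 2 of Assumption 1, the law of $(a_i,b_i)_{i\le d}$ is within $O(d\delta)$ of the original law in total variation. It suffices to prove the limit theorems for the perturbed coefficients.

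We do so conditionally on the sequence $(a_i,b_i^\circ)$, for almost every such sequence. Unless stated otherwise, probabilities refer to the $G_i$. Positive constants $c,C$ may change from line to line, but do not depend on $d$ or on the sample sizes. Estimates are for large $d$. A quantity is *negligible* if it is $O(d^{-m})$ for every $m$, uniformly over the sample sizes concerned.

Part 2 of Assumption 1 also gives $\mathrm{pr}(|a|\le u)\le Cu$. By the strong law and the Borel–Cantelli lemma, almost every sequence satisfies

$$
\sum_{i\le d}\{a_i^6+(b_i^\circ)^6\}\le Cd,\qquad\min_{i\le d}|a_i|\ge d^{-2}. \tag{4}
$$

In particular, $1\le\alpha(S)\le C$ for all $S$.

Choose $0<s_1'<s_1<s_2<s_2'<h$ and let $I=[v(s_1'),v(s_2')]$. For $v\in I$, put

$$
\eta_i=\big((b_i^\circ)^2-va_i^2,\ a_ib_i^\circ\big).
$$

Fix a disc of positive probability under $f$. Let $\mathcal I$ be the set of $i\le d$ for which $(a_i,b_i^\circ)$ lies in this disc, so that $|\mathcal I|\ge cd$.

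**Lemma 4 (Non-lattice bound).** For almost every sequence, all large $d$, all $v\in I$ and all $\omega\in\mathbb R^2$ with $|\omega|\le2T$,

$$
\sum_{i\in\mathcal I}\{1-\cos(\omega\cdot\eta_i)\}\ge cd\min(1,|\omega|^2).
$$

*Proof.* In this proof, expectations refer to $f$. With $a'=v^{1/2}a$, we have

$$
\omega\cdot(b^2-va^2,\ ab)=(\omega_1,v^{-1/2}\omega_2)\cdot(b^2-a'^2,\ a'b).
$$

The map $(a',b)\mapsto(b^2-a'^2,a'b)$ has nonzero Jacobian away from the origin. On the event that $(a,b)$ lies in the disc, its image therefore has a sub-probability density. This density is continuous in $v$ as an element of $L^1$, because dilation is continuous in $L^1$ and taking images contracts total variation. Hence the Riemann–Lebesgue lemma holds uniformly in $v\in I$.

Together with compactness, this shows that for each $\omega_0>0$, the mean of $1\{i\in\mathcal I\}\{1-\cos(\omega\cdot\eta_i)\}$ is bounded away from zero over $|\omega|\ge\omega_0$ and $v\in I$. Apply Hoeffding's inequality on a grid of mesh $T^{-2}$ in $(\omega,v)$. The grid has $e^{o(d)}$ points, and the summands have Lipschitz constant $O(T)$. The Borel–Cantelli lemma gives the claim for $\omega_0\le|\omega|\le2T$.

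For small enough $\omega_0$ and $|\omega|\le\omega_0$, each summand is at least $(\omega\cdot\eta_i)^2/4$. The claim follows since $d^{-1}\sum_{i\in\mathcal I}\eta_i\eta_i^\top$ converges uniformly on $I$ to a continuous positive definite limit. ∎

### Tilting and rescaling

Let $\Phi_d$ be $\Phi$ with the expectation replaced by the average over $(a_i,b_i^\circ)_{i\le d}$. By the uniform strong law, $\Phi_d\to\Phi$ uniformly on compact sets. By convexity and Lemma 1, $\Phi_d(v,\cdot)$ has a unique minimizer $(\lambda,\mu)$ for $v\in I$. This minimizer and the minimum $H_d(v)$ are continuous in $v$ and converge uniformly to their population counterparts. In particular, $c\le\lambda\le C$ and $|\mu|\le C$. Put

$$
p_i=\mathrm{expit}(-\lambda\eta_{i1}+\mu\eta_{i2}),\qquad\bar\alpha=1+\frac1d\sum_ip_ia_i^2,\qquad\Gamma=\frac1d\sum_ip_i(1-p_i)\eta_i\eta_i^\top.
$$

We have $c\le p_i\le1-c$ for $i\in\mathcal I$, and the eigenvalues of $\Gamma$ lie in $[c,C]$.

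Given $N\in\mathcal N$, choose $v\in I$ such that

$$
e^{dH_d(v)}=2\pi d\lambda\kappa(\det\Gamma)^{1/2},\qquad\text{where }\kappa=\left(\frac{\lambda N}{d\bar\alpha}\right)^{1/2}. \tag{5}
$$

The right-hand side is $e^{ds(N)+o(d)}$, uniformly in $v$. Thus a solution exists by the intermediate value theorem, and $v-v\{s(N)\}\to0$ uniformly. From now on, $v,\lambda,\mu,p_i,\bar\alpha,\Gamma,\kappa$ are the quantities attached to $N$ in this way. None depends on the $G_i$.

For each set $S$, define

$$
U(S)=d(1-v)+\sum_{i\in S}\eta_{i1},\qquad Z^\circ(S)=\sum_{i\in S}\eta_{i2},\qquad Z(S)=d\gamma(S)=Z^\circ(S)+\delta\sum_{i\in S}a_iG_i.
$$

We represent $S$ by the point $\xi(S)=(x(S),y(S))=(\lambda U(S),\kappa Z(S))$. Let $\Pi_N$ be the point process formed by $\xi(S)$ over all nonempty $S$.

The event $\mathcal G=\{\max_i|G_i|\le d\}$ fails with probability at most $2de^{-d^2/2}$. On $\mathcal G$, both $Z-Z^\circ$ and $d(\beta-v\alpha)-U$ are negligible, uniformly in $S$.

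Let $Q$ be the law of a set that contains each $i$ independently with probability $p_i$. Then

$$
Q(S)=\exp\{-\lambda U(S)+\mu Z^\circ(S)-dH_d(v)\}. \tag{6}
$$

Under $Q$, the vector $(U,Z^\circ)$ has covariance $d\Gamma$. Its mean is zero by the first-order conditions for $(\lambda,\mu)$. Let $\psi^\circ$ be its characteristic function, and let $\psi$ be that of $(U,Z)$ under $Q$ for given $G_i$. Define

$$
\rho(x,y)=\frac{d(\det\Gamma)^{1/2}}{2\pi}\int_{|\omega|\le1}\psi^\circ(\omega)\,e^{-\mathrm i\omega\cdot(x/\lambda,\ y/\kappa)}\,d\omega.
$$

**Lemma 5 (Local limit estimate).** For $|\omega|\le2T$, both $|\psi^\circ(\omega)|$ and $E|\psi(\omega)|$ are at most $\exp\{-cd\min(1,|\omega|^2)\}$. The function $\rho$ is real and $|\rho|\le C$. Moreover, $\rho\to1$ uniformly over $|x|,|y|\le d^{1/3}$ and $N\in\mathcal N$.

*Proof.* The bound for $\psi^\circ$ follows from Lemma 4 and

$$
|1-p+pe^{\mathrm iz}|\le1-p(1-p)(1-\cos z).
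$$

Averaging over $G_i$ multiplies $\cos(\omega\cdot\eta_i)$ by a number $u\in[0,1]$. Since $1-u\cos z\ge(1-\cos z)/2$ and the $G_i$ are independent, the bound for $E|\psi|$ follows too.

The function $\rho$ is real by conjugate symmetry. In its definition, replace $\omega$ by $d^{-1/2}\omega$. The integrand is then bounded by $e^{-c|\omega|^2}$. By (4), $\sum_i|\eta_i|^3\le Cd$, so Lyapunov's theorem gives $\psi^\circ(d^{-1/2}\omega)-e^{-\omega^\top\Gamma\omega/2}\to0$. Dominated convergence completes the proof. ∎

### Factorial moments

A *test function* is a smooth $\varphi:\mathbb R^2\to[0,1]$, possibly depending on $d$, with support in $[-d^2,C\log d]\times[-d^2,d^2]$ and with its first two $x$-derivatives bounded by a constant. Products of test functions are test functions. A tuple of sets is *free* if its indicator vectors are linearly independent.

**Lemma 6 (Factorial moments).** Fix $k$. Let $N_1,\dots,N_k\in\mathcal N$, not necessarily distinct, and let a subscript $j$ mark the objects attached to $N_j$. Let $\varphi_1,\dots,\varphi_k$ be test functions and $\mathbf Q=Q_1\otimes\dots\otimes Q_k$. Up to negligible additive errors, the following hold.

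(i) For every family $\mathcal T$ of free $k$-tuples that does not depend on the $G_i$,

$$
E\sum_{(S_1,\dots,S_k)\in\mathcal T}\ \prod_j\varphi_j\{\xi_j(S_j)\}\le d^C\delta^{-k}\,\mathbf Q(\mathcal T).
$$

(ii) With the sum taken over all tuples of distinct nonempty sets,

$$
E\sum_{S_1,\dots,S_k}\ \prod_j\varphi_j\{\xi_j(S_j)\}=\prod_j\iint\varphi_j(x,y)\,e^x\rho_j(x,y)\,dx\,dy.
$$

*Proof.* Put $F_j(u,z)=e^{dH_d(v_j)+\lambda_ju}\varphi_j(\lambda_ju,\kappa_jz)$. On $\mathcal G$, the condition $\varphi_j\{\xi_j(S)\}\ne0$ forces $Z^\circ(S)$ to be negligible, because $\kappa_j$ is exponentially large. By (6), the expected sum over any fixed family $\mathcal T$ therefore equals

$$
E_{\mathbf Q}\Big[1_{\mathcal T}\,E\prod_jF_j\{U_j(S_j),Z(S_j)\}\Big], \tag{7}
$$

up to negligible relative and additive errors. The complement of $\mathcal G$ contributes negligibly, since both integrands are at most $e^{Cd}$.

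*Free tuples.* The incidence matrix of a free tuple contains an invertible $k\times k$ zero–one matrix, and there are finitely many such matrices. By (4), the Gaussian vector $(Z(S_1),\dots,Z(S_k))$ thus satisfies

$$
\mathrm{cov}\{Z(S_1),\dots,Z(S_k)\}\succeq c\delta^2d^{-4}I_k. \tag{8}
$$

Its density is at most $d^C\delta^{-k}$. By (5), $F_j\le d^C\kappa_j1\{|z|\le d^2/\kappa_j\}$. Inserting these bounds in (7) proves (i).

*Dependent tuples.* Call an $l$-tuple *rich* if all $2^l$ membership patterns occur among the $d$ coordinates. Considering the coordinates in $\mathcal I$ shows that, for $l\le k$, a tuple drawn from a product of the $Q_j$ fails to be rich with probability at most $Ce^{-cd}$.

A rich tuple is free. Its span contains no nonzero zero–one vector other than its members: the unit patterns force each coefficient to be $0$ or $1$, and the all-ones pattern forces the sum of the coefficients to be at most one.

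A tuple of distinct nonempty sets that is not free therefore contains a basis that is not rich. The span of a basis of size $l$ contains at most $2^l$ zero–one vectors, so the basis has a bounded number of completions. Apply (i) to the bases and bound the remaining $\varphi_j$ by one. This shows that such tuples contribute negligibly to (ii).

*Fourier inversion.* It remains to evaluate (7) when $\mathcal T$ consists of all free tuples. Write $F_j(u,z)=\int\hat F_j(\omega)e^{\mathrm i\omega\cdot(u,z)}\,d\omega$. Equation (5) and two integrations by parts in $u$ give

$$
|\hat F_j(\omega)|\le d^C/(1+\omega_1^2). \tag{9}
$$

Then (7) equals

$$
\int\prod_j\hat F_j(\omega_j)\ E_{\mathbf Q}\Big[1_{\mathcal T}\,E\exp\Big\{\mathrm i\sum_j\omega_j\cdot(U_j(S_j),Z(S_j))\Big\}\Big]\,d\omega_1\cdots d\omega_k,
$$

where now each $\omega_j=(\omega_{j1},\omega_{j2})$ ranges over $\mathbb R^2$. By (8), the inner expectation has modulus at most $\exp(-c\delta^2d^{-4}\sum_j\omega_{j2}^2)$. With (9), the integral outside $[-T,T]^{2k}$ is at most

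$$
d^C\delta^{-k}\{T^{-1}+\exp(-c\delta^2d^{-4}T^2)\},
$$

which is negligible.

On the cube, $\prod_j|\hat F_j|$ has integral at most $d^CT^k=e^{o(d)}$. Since $\mathbf Q(\mathcal T)\ge1-Ce^{-cd}$, we may remove $1_{\mathcal T}$ there. The expectation becomes $E\prod_j\psi_j(\omega_j)$. By Lemma 5 and $|\psi_j|\le1$, its modulus is at most $e^{-cd}$ if some $|\omega_j|>1$. This region is negligible too.

When all $|\omega_j|\le1$, we have $E|\psi_j(\omega_j)-\psi_j^\circ(\omega_j)|\le Cd\delta$, and $\prod_j|\hat F_j|$ has integral at most $d^C$. Up to a negligible error, we are left with

$$
\prod_j\int_{|\omega|\le1}\hat F_j(\omega)\psi_j^\circ(\omega)\,d\omega.
$$

By (5) and the definition of $\rho_j$, this is the product in (ii). It is at most $d^C$ in modulus, so the relative error in (7) is also negligible as an additive error. ∎

### The Poisson limit

**Lemma 7 (Poisson limit).** For every sequence $N\in\mathcal N$, the process $\Pi_N$ converges in distribution to $\Pi$ in the vague topology. If also $N'\in\mathcal N$ and $N'/N\to\infty$, then $(\Pi_N,\Pi_{N'})$ converges to a pair of independent copies of $\Pi$.

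*Proof.* Fix a smooth compactly supported $\varphi$ with values in $[0,1]$. Expand the $k$th moment of $\sum_{S\neq\emptyset}\varphi\{\xi(S)\}$ according to which sets coincide. By Lemmas 5 and 6, it converges to the sum, over partitions of $\{1,\dots,k\}$, of $\prod_{B}\iint\varphi^{|B|}e^x\,dx\,dy$, where $B$ runs over the blocks. These are the moments of the corresponding sum over $\Pi$. That sum has finite exponential moments, so the first claim follows.

For the second claim, expand the mixed moments in the same way. If a set appears in both processes, then $|Z(S)|\le C/\kappa'$, so its coordinate in $\Pi_N$ satisfies $|y(S)|\le C\kappa/\kappa'\to0$. For each $\varepsilon>0$, its factor is eventually bounded by a fixed test function of $\xi(S)$ supported in $[-C,C]\times[-\varepsilon,\varepsilon]$. By Lemma 6, such terms contribute $O(\varepsilon)$ and so vanish in the limit. The remaining terms converge to the product of the two marginal moments. ∎

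## Appendix 4

### Locating the optimal set

Fix $M>1$. Let $N\in\mathcal N$ and $n=tN$ with $1\le t\le M+1$. Put $w(S)=\bar\alpha/\alpha(S)$, which lies in $[c_0,1/c_0]$ for a constant $c_0\in(0,1]$. On $\mathcal G$, the definitions give

$$
\lambda d\bar\alpha\{R_n(S)-v\}=w(S)\,x(S)+t\,w(S)^2y(S)^2+\text{negligible}. \tag{10}
$$

By (3), for sets with $R_n(S)\le2$ we may replace $R_n(S)$ in (10) by $n$ times the exact mean squared error. This applies to $S_n$, by comparison with $S=\emptyset$.

For a sufficiently large constant $C_0\ge M+2$, define a box and a parabolic region by

$$
\Lambda_L=[L-1,L]\times[-1,1],\qquad D_L=\{(x,y):x+c_0y^2\le C_0L\}.
$$

**Lemma 8 (Localization).** The following hold uniformly in $N\in\mathcal N$ and $1\le L\le\log d$.

(i) On $\mathcal G\cap\{\Pi_N(\Lambda_L)>0\}$, we have $S_n\ne\emptyset$ and $\xi(S_n)\in D_L$ for all $n\in[N,(M+1)N]$.

(ii) For each fixed $k$, we have $\mathrm{pr}\{\Pi_N(\Lambda_L)=0\}\le Ce^{-kL}$ and $E\{\Pi_N(D_L)^k\}\le Ce^{kC_0L}$.

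(iii) Except with negligible probability, all distinct nonempty $S,S'$ with points in $D_{\log d}$ satisfy

$$
\Big||S\triangle S'|-2\sum_ip_i(1-p_i)\Big|\le d^{3/4},
$$

and every nonempty $S$ with its point in $D_{\log d}$ satisfies $\big||S|-\sum_ip_i\big|\le d^{3/4}$ and $|\alpha(S)-\bar\alpha|\le d^{-1/4}$.

In addition, for each fixed $L$,

$$
\lim_{u\to\infty}\limsup_{d\to\infty}\ \sup_{N\in\mathcal N}E\,\Pi_N(D_L\cap\{x\le-u\})=0. \tag{11}
$$

*Proof.* (i) A set with its point in $\Lambda_L$ makes (10) at most $CL$, and in particular has $R_n\le2$. Hence (10) is at most $CL$ for $S_n$ as well. Dividing by $w(S_n)$ gives $\xi(S_n)\in D_L$. The empty set is excluded because $x(\emptyset)=\lambda d(1-v)\ge cd$.

(ii) Let $\varphi$ be a translate of a fixed nonzero smooth bump, supported in $\Lambda_L$, and put $X=\sum_{S\ne\emptyset}\varphi\{\xi(S)\}$. On $\Lambda_L$ we have $1/2\le\rho\le2$. By Lemma 6(ii), each fixed moment of $X$ agrees, up to a negligible error, with that of the same sum over a Poisson process of intensity $e^x\rho$ on $\Lambda_L$.

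The $j$th cumulant of that Poisson sum is $\iint\varphi^je^x\rho\asymp e^L$. If $m\asymp e^L\le d$ denotes its mean, it follows that $E(X-m)^{2k}\le Ce^{kL}$. Therefore $\mathrm{pr}(X=0)\le Ce^{-kL}$.

Every set has $|x(S)|\le Cd$, so points in $D_L$ have $|y(S)|\le Cd^{1/2}$. There is thus a test function equal to one at all possible points of $\Pi_N$ in $D_L$ and zero outside $D_{L+1}$. Since $|\rho|\le C$ and $\iint_{D_{L+1}}e^x\,dx\,dy\le Ce^{C_0L}$, Lemma 6(ii) gives the moment bound. Cutting this test function off at $x=1-u$ gives (11).

(iii) By Hoeffding's inequality and (4), each inequality fails with probability at most $2\exp(-cd^{1/2})$ under $Q$ or $Q\otimes Q$. A single nonempty set is free, and so is a pair of distinct nonempty sets. Apply Lemma 6(i) with the test function just constructed. ∎

Taking $N=n$, parts (i) and (ii) together with (11) show that

$$
\xi(S_n)=O_p(1)\qquad(n\in\mathcal N). \tag{12}
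$$

### Proof of Theorem 2 (Settling time and gain over $O$)

We begin with (ii). If $s>0$, choose $s_1<s<s_2$ and $N=n$. By (10) and (12), $n\,\mathrm{MSE}_n(O_n)=v+O_p(1/d)$, and $v\to v(s)$. Since $n\,\mathrm{MSE}_n(O)\to1$, the claim follows.

Let $s=0$. The function $R_n$ is nondecreasing in $n$, and $v(s')\downarrow v(0)$ as $s'\downarrow0$. By (3) and the case just proved, $n\,\mathrm{MSE}_n(O_n)\le v(0)+o_p(1)$.

For the reverse inequality, use the notation of Appendix 2 at $v=v(0)$. There is a unit vector $\theta=(\lambda,\mu)$ with $r\{v(0),\theta\}\le0$. It has $\lambda>0$, since otherwise $r\{v(0),\theta\}=r(1,\theta)>0$. For every $S$,

$$
\lambda\{v(0)\alpha(S)-\beta(S)\}+\mu\gamma(S)\le\lambda\{v(0)-1\}+\frac1d\sum_{i=1}^dq(a_i,b_i)_+,
$$

and the right-hand side tends to $r\{v(0),\theta\}\le0$ in probability. Also, $R_n(S_n)\le2$ implies $\gamma(S_n)\to0$. Hence $\beta(S_n)/\alpha(S_n)\ge v(0)-o_p(1)$, which completes (ii).

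Part (ii) shows that $O_n\ne O$ with probability tending to one at $n=\lceil e^{2sd}\rceil$, for every $s\in(0,h)$. This is the lower bound in (i).

For the upper bound, fix $\varepsilon>0$. Define $U$ with $v=1$, and let $(\lambda,\mu)$ minimize $\Phi(1,\cdot)$. Suppose that a nonempty $S$ is optimal at some $n\ge e^{2(h+\varepsilon)d}$. Then $R_n(S)\le1+O(d/n)$, so on $\mathcal G$,

$$
U(S)\le1,\qquad|Z^\circ(S)|\le1,\qquad|Z(S)|\le Cd\,e^{-(h+\varepsilon)d}.
$$

The number of sets satisfying the first two conditions is at most

$$
e^{\lambda+|\mu|}\sum_Se^{-\lambda U(S)+\mu Z^\circ(S)}=e^{\lambda+|\mu|+d\Phi_d(1,\lambda,\mu)}=e^{hd+o(d)}.
$$

For each nonempty $S$, the variable $Z(S)$ is normal with standard deviation at least $\delta d^{-2}=e^{-o(d)}$. By a union bound, the probability that any nonempty set satisfies all three conditions is at most $e^{-\varepsilon d+o(d)}$. ∎

### Proof of Theorem 3 (Switching law)

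(i) Fix $\varepsilon>0$. By Lemma 8 and (11), we can choose $L$ and $u$ such that, with probability at least $1-\varepsilon$ for large $d$, all optimal sets for $n\in[N,(M+1)N]$ have their points in the compact set $D=D_L\cap\{x\ge-u\}$. We may choose them so that the same holds for the minimizers of $x+ty^2$ over $\Pi$ for $1\le t\le M+1$.

The boundary of $D$ has measure zero. By Lemma 7, the finitely many points of $\Pi_N$ in $D$ converge in distribution to those of $\Pi$. By Lemma 8(iii), their weights $w(S)$ tend to one. Pass to an almost surely convergent representation. By (10), the rescaled mean squared errors of these sets then converge, uniformly in $t$, to the lines $x+ty^2$ of the limiting points.

Almost surely, these lines have distinct slopes, no three are concurrent, and no two meet at $t=1$ or $t=M$. Take small disjoint neighbourhoods of the breakpoints of their lower envelope. For large $d$, the optimal set outside these neighbourhoods corresponds to the lowest line. Inside each neighbourhood, only the two sets whose lines cross there can be optimal. The number of switches there is odd and, by Lemma 2, at most two. It is therefore one.

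Since $\varepsilon$ was arbitrary, $J(N,MN)$ converges in distribution to $J_\infty(M)$. Lemma 3 gives the mean. By the second part of Lemma 7, the same argument shows that $J(N,MN)$ and $J(N',MN')$ are asymptotically independent when $N'/N\to\infty$.

(ii) Take $M=e$, put $m=\lfloor\log(N'/N)\rfloor=O(d)$, and let $X_j=J(e^jN,e^{j+1}N)$ for $0\le j\le m$. Then

$$
\sum_{j<m}X_j\le J(N,N')\le\sum_{j\le m}X_j. \tag{13}
$$

On the event in Lemma 8(i), Lemma 2 gives $X_j\le2\Pi_{e^jN}(D_L)$. Lemma 8(ii) and Markov's inequality yield

$$
\mathrm{pr}\{X_j>e^{(C_0+1)L}\}\le Ce^{-kL}\qquad(1\le L\le\log d).
$$

Taking $k\ge3(C_0+1)$, we obtain $\mathrm{pr}(X_j>u)\le Cu^{-3}$ for $1\le u\le d$. Hence all $X_j$ equal $\tilde X_j=\min(X_j,d)$ with probability $1-O(d^{-2})$, and the variables $\tilde X_j^2$ are uniformly integrable.

The limits in (i) hold along every sequence of sample sizes in $\mathcal N$. It follows that $E(\tilde X_j)\to1/\pi$ uniformly in $j$, and that $\mathrm{cov}(\tilde X_j,\tilde X_l)\to0$ uniformly over $|j-l|\ge m^{1/2}$. The remaining $O(m^{3/2})$ covariances are bounded. By Chebyshev's inequality, both sums in (13) equal $m/\pi+o_p(m)$. ∎

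### Proof of Theorem 4 (Instability)

(i) Cover $\mathcal N$ by $O(d)$ intervals $[N,eN)$ with $N\in\mathcal N$. Apply Lemma 8 to each, with $L=\log d$ and $k=2$. With probability tending to one, its conclusions hold on all intervals simultaneously. By the uniform strong law and Lemma 1, the averages of $p_i$ and $p_i(1-p_i)$ differ by $o(1)$ from $E(p_{s(n)})$ and $E\{p_{s(n)}(1-p_{s(n)})\}$, uniformly over the intervals. Lemma 8(iii) now gives both claims.

(ii) By (12), $d\gamma(S_n)=O_p\{(d/n)^{1/2}\}$, which gives the order of the bias. Together with Lemma 8(iii), it shows that for some $c>0$ the set $S=S_n$ satisfies

$$
\alpha(S)\ge1+c,\qquad|d\gamma(S)|\le d^{3/4}n^{-1/2} \tag{14}
$$

with probability tending to one. We return to the original law of the coefficients and show that the set $\hat S$ omitted by $\hat O$ satisfies (14) with probability tending to zero.

Let $\mathbf a,\mathbf b$ be the coefficient vectors and $\mathbf W$ the $n\times d$ covariate matrix. Regressing $Y-\tau A$ on $d^{-1/2}\mathbf W$ gives $\hat{\mathbf b}=\mathbf b+\mathbf e$. Let $\Xi$ consist of the residuals of this regression and the treatment noise. Given $\mathbf W$, the three objects $(\mathbf a,\mathbf b)$, $\Xi$ and $\mathbf e\sim N\{0,d(\mathbf W^\top\mathbf W)^{-1}\}$ are independent. The set $\hat S$ is a function of $(\mathbf a,\hat{\mathbf b},\mathbf W,\Xi)$.

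With probability tending to one, the eigenvalues of $\mathbf W^\top\mathbf W$ lie in $[n/2,2n]$. Condition on such a $\mathbf W$. Given $(\mathbf e,\Xi)$, the law of $(\mathbf a,\hat{\mathbf b})$ is within $C\sum_i|e_i|$ of $f^{\otimes d}$ in total variation, by part 2 of Assumption 1. This bound has mean $O(d^{3/2}n^{-1/2})=o(1)$. Up to an error $o(1)$, we may therefore treat $(\mathbf a,\hat{\mathbf b})$ as independent of $(\mathbf e,\Xi)$.

Given $(\mathbf a,\hat{\mathbf b},\Xi)$, the variable

$$
d\gamma(\hat S)=\sum_{i\in\hat S}a_i(\hat b_i-e_i)
$$

is then normal with variance at least $d^2\{\alpha(\hat S)-1\}/(2n)$. The probability that $\hat S$ satisfies (14) is thus $O(d^{-1/4})+o(1)$, and $\mathrm{pr}(\hat O=O_n)\to0$. ∎
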